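# Many Walks and No Hub: A Faster Rate for Asynchronous Multi-Stream Random Walk Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-Walk, due to Gholami and Seferoglu, trains a model with $R$ asynchronous random walks on a $V$-node graph and merges them at one hub. Its stated convergence rate has data heterogeneity in the leading term, a $T^{-2/3}$ term, and a $1/T$ term whose network factor is at least $RV$. We design "Trail-Walk", in which the same walks communicate through copies left at the nodes they visit. After a burn-in, and for arbitrarily heterogeneous data, its rate is
$$\mathcal O\big(\sqrt{FL\sigma^2/T}\big)+\tilde{\mathcal O}(FL\Lambda/T),\qquad \Lambda=R\tau+\sqrt{R\tau t_{\rm hit}}\le 3\tau\sqrt{RV},$$
where $\tau$ and $t_{\rm hit}$ are the mixing and hitting times. On complete graphs and expanders, the network factor falls from $RV$ to $\sqrt{RV}$. A lower bound for zero-respecting algorithms shows that the new factor is optimal up to logarithms on every rapidly mixing graph, and in the worst case for each mixing time. The lower bound also shows that the rate stated for Multi-Walk cannot hold on long cycles.

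## 1 Introduction

Random walk learning passes a model from neighbor to neighbor and sends only one message per iteration. One walk leaves most of the network idle, so it is natural to run several. The walks must then combine their work, and the time this takes decides when parallelism starts to pay.

Gholami and Seferoglu [7] combine the walks at a dedicated node, Node 0. Their main result (Theorem 4.1 there) states that, after $T$ iterations of Multi-Walk, the expected squared gradient norm at a random iterate is
$$\mathcal O\bigg(\frac{FLRH}{T}+\frac{R\zeta^2}{p'T}+\sqrt{\frac{FL(\sigma^2+\zeta^2)}{T}}+\Big(\frac{FLR\sqrt{V\sigma^2+H^2\zeta^2}}{T}\Big)^{2/3}\bigg).\tag{1}$$
Here $F$ is the initial gap, $L$ the smoothness constant, $\sigma^2$ the gradient noise, $\zeta^2$ the heterogeneity, and $p'$ the spectral gap. The quantity $H^2\ge V^2$ is the second moment of the return time to Node 0. They leave lower bounds open.

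A walk needs about $V$ steps to find a given node, but it finds the trail of another walk much sooner. We turn this observation into the following results.

**Design of Trail-Walk.** Each walk averages a few copies found on the graph and leaves copies of the result along its path. The density of copies tells it when to advance. There is no hub and no shared clock, and a message holds a constant number of vectors.

**Improved convergence rate.** Theorem 4.1 removes $\zeta$ from the leading term of (1) and eliminates the $T^{-2/3}$ term. Up to logarithms, it replaces $RH$ by $\Lambda$. After a burn-in it needs no bound on heterogeneity. On a complete graph, the number of iterations before linear speedup sets in falls from order $R^4V^4$ to $\tilde{\mathcal O}(RV)$.

**Lower bounds.** Theorem 5.1 matches $\Lambda$ on rapidly mixing graphs and in the worst case. It shows that a single hub forces a network factor of order at least $V/\log R$. It also shows that (1) fails on long cycles (Corollary 5.2), so no algorithm of this kind can improve every term of (1) on every graph.

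## 2 Related Work

For a single walk and non-convex losses, Even [4] analyzes Markov chain SGD under bounded heterogeneity. He also gives a variance-reduced method whose rate with exact local gradients is $\tilde{\mathcal O}(FLt_{\rm hit}/T)$. Powell and Lyu [14] replace the hitting time by the average hitting time. Both quantities are $\Omega(V)$, and neither method combines several walks.

Hendrikx [8] treats multiple tokens in the convex setting. Yeh and Chen [16] let tokens exchange information when they meet, and prove lower bounds of order $1/T^2$ for exact gradients on complete graphs. The closest work is [7]. We know of no other non-convex guarantee with linear speedup for asynchronous walks.

Several of our ingredients have precedents. Reading and writing at random sets of nodes is the idea of probabilistic quorums [12], which Friedman, Kliot and Avin [6] implement with random walks. Validating a read afterwards comes from optimistic concurrency control [9]. We analyze repeated averaging by following ancestral lines, as in biparental population models [3].

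Our gradient estimator combines recursive differences [13, 5] with nested reference points [17]. Arora et al. [2] use a related hierarchy to control added noise, and we use the descent inequality of [11]. The lower bound uses the hard function of Arjevani et al. [1], which Tyurin and Richtárik [15] apply to fixed networks. Our network is instead the random intersection graph of the walks.

## 3 Setup and Algorithm Design

The $V\ge2$ nodes minimize
$$f(x)=\frac1V\sum_v f_v(x),\qquad f_v(x)=\mathbb E_{\xi\sim\mathcal D_v}F_v(x,\xi),\qquad x\in\mathbb R^d,$$
from a point $x_0$ with $f(x_0)-\inf f\le F$.

There are $R\le V$ independent walks with transition matrix $P$ and arbitrary starting nodes. In iteration $t$, walk $r_t$ is served by its current node. The node may read and write its memory and evaluate at most two stochastic gradients. It then forwards the walk according to $P$.

The *schedule* $(r_t)$ is unknown to the algorithm. It is arbitrary, provided that it is independent of the paths, the data samples and the algorithm's random choices. Delays need not be bounded, and a walk may stop forever.

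Let $\delta(k)$ be the largest total variation distance between a row of $P^k$ and the uniform distribution. Let $T_v$ be the hitting time of node $v$. Define
$$\tau=\min\{k\ge1:\delta(k)\le\tfrac14\},\qquad t_{\rm hit}=\max_{u,v}\mathbb E_uT_v,\qquad \Lambda=R\tau+\sqrt{R\tau t_{\rm hit}}.$$
Lemma B.1 gives $t_{\rm hit}\le4V\tau$, so $\Lambda\le3\tau\sqrt{RV}$. We write $\lambda=\lceil10\log_2(2VT)\rceil$. The other parameters are listed in Appendix A.

### 3.1 Asynchronous Trail-Walk Algorithm

A *parcel* is a triple $z=(x,y,h)$ consisting of a model, a reference point, and an estimate of $\nabla f(y)$. Every node has four banks of $q$ cells. A cell holds an integer *label* and a parcel. Initially, bank 0 holds label $0$ and parcel $(x_0,x_0,0)$ in every cell, and banks 1–3 hold label $-1$.

The walks use three operations.

- A *jump* is $\lambda\tau$ transitions with no action in between. Each transition counts as an iteration.
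- A *probe* makes a jump, draws a uniform index in $\{1,\dots,q\}$, and inspects that cell in all four banks.
- A *pass* is $w$ probes.

**Algorithm 1 (Trail-Walk).** Every walk repeats the following *task*.

1. **Census.** Make a pass, and let $n'$ be the largest label seen. Set $n=n'+1$ if at least $2\mu$ probes saw $n'$, and set $n=n'$ otherwise. Call $n$ the *generation* of the task.
2. **Collect.** Make a pass. Let the *input* $z=(x,y,h)$ be the average of the first $m$ parcels seen with label $n-1$, counted with repetition.
3. **Validate.** Make a pass. Abort if it sees a label $\ge n+2$, or if step 2 found fewer than $m$ parcels. Otherwise the task is *valid*.
4. **Compute.** Skip this step unless $n=kJ+1$ with $0\le k<K$, which we call *round* $k$. Jump, and form a gradient estimate $g$ along $b_k$ consecutive visits. If $a\mid k$, set $(y,h)\leftarrow(x,g)$. Then set $x\leftarrow x-g/(2L)$.
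5. **Write.** Jump, and make $\ell$ consecutive visits. Choose $s$ independent uniform pairs (one of these visits, a cell index). At each chosen place, store label $n$ and the *output* $z$ in bank $n\bmod4$, provided that the label there is smaller than $n$.

The choices in step 5 can be drawn online, so a message holds $\mathcal O(1)$ vectors and counters. A node holds $\mathcal O(1+\lambda/V)$ parcels.

To see the gain, take a complete graph and ignore logarithms. If every walk leaves $\sqrt{V/R}$ copies, a reader finds one within $\sqrt{V/R}$ steps. One generation therefore costs $\sqrt{RV}$ iterations in total.

### 3.2 Gradient Estimator

Round $k$ is a *refresh* round if $a^2\mid k$. It is an *anchor* round if $a\mid k$ but $a^2\nmid k$, and an *ordinary* round otherwise.

Ordinary rounds use $b_k=b$ and anchor rounds use $b_k=ab$. With visited nodes $X_j$ and fresh independent samples, both set
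$$g=h+\frac1{b_k}\sum_{j=1}^{b_k}\big(\nabla F_{X_j}(x,\xi_j)-\nabla F_{X_j}(y,\xi_j')\big).$$

Refresh rounds use $b_k=b+\min\{b',b''\}$, in one of two ways.

- If $b''<b'$, then $g$ is the average of $b_k$ stochastic gradients at $x$ along the path.
- Otherwise the round is *stratified*. The walk takes one stochastic gradient on each of its first $\nu$ visits to each node, and divides the sum by $V\nu$. For this purpose, nodes keep a visit counter for the current task of each walk.

A stratified round weights all nodes equally, which removes heterogeneity. Anchor rounds allow these expensive rounds to be rare without letting gradient noise accumulate.

Let $x_k$ be the input model of the first valid task of generation $kJ+1$. As in (1), we evaluate a random iterate. Draw $k$ uniformly from $\{0,\dots,K-1\}$. Set $\hat x=x_k$ if this point exists by iteration $T$ and $\|x_k-x_0\|^2\le K^2F/L$. Otherwise set $\hat x=x_0$.

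## 4 Convergence Analysis

The assumptions are those of [7], except that the third is optional.

1. **Smoothness.** Every $\nabla f_v$ is $L$-Lipschitz.
2. **Noise.** Stochastic gradients are unbiased, and $\mathbb E\|\nabla F_v(x,\xi)-\nabla f_v(x)\|^2\le\sigma^2$.
3. **Heterogeneity.** $\|\nabla f_v(x)-\nabla f(x)\|\le\zeta$ for all $v$ and $x$, where $\zeta=\infty$ is allowed.
4. **Transition matrix.** $P$ is irreducible, aperiodic and doubly stochastic.

We assume neither reversibility of $P$ nor smoothness of the sample losses.

### 4.1 Convergence rate w.r.t. iterations

**Theorem 4.1 (Trail-Walk).** *There is an absolute constant $C$ such that, under Assumptions 1–4, for every schedule and every $T\ge1$, Algorithm 1 with the parameters of Appendix A satisfies*
$$\mathbb E\|\nabla f(\hat x)\|^2\le C\bigg(\sqrt{\frac{FL\sigma^2}{T}}+\frac{\lambda^4FL\Lambda}{T}+\frac{\tau\zeta^2}{T}\bigg).\tag{2}$$
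*If $T\ge C\lambda^2Rt_{\rm hit}$, the last term can be deleted, even when $\zeta=\infty$.*

*Proof.* See Appendix B. ∎

**Dominant terms.** The leading term of (2) is that of centralized SGD on homogeneous data. It contains no logarithm, no graph parameter and no $\zeta$. The network enters only at order $1/T$, up to logarithms.

Table 1 compares the two bounds. The *transient time* is the value of $T$ beyond which the $T^{-1/2}$ term dominates.

**Table 1.** Metropolis–Hastings walks with $FL=\sigma^2=\zeta^2=1$. Logarithms are omitted.

| Topology | $RH$ in (1) | $\Lambda$ in (2) | Transient time of (1) | Transient time of (2) |
|---|---|---|---|---|
| Complete, regular expander | $RV$ | $\sqrt{RV}$ | $R^4V^4$ | $RV$ |
| 2D torus | $RV$ | $RV$ | $R^4V^4$ | $R^2V^2$ |
| Cycle | $RV^{3/2}$ (see Corollary 5.2) | $RV^2$ | $R^4V^6$ | $R^2V^4$ |

**Homogeneous data distribution.** The gain persists when $\zeta=0$. On a complete graph, (1) then has transient time $R^4V^2$, against $\tilde{\mathcal O}(RV)$ for (2).

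**Heterogeneous data distribution.** In [7], well-connected graphs with very heterogeneous data are the unfavorable case for random walks. For Trail-Walk, arbitrary heterogeneity costs only a single burn-in of $\tilde{\mathcal O}(Rt_{\rm hit})$ iterations.

### 4.2 Convergence rate w.r.t. transmitted bits and wall-clock time

Suppose that a vector or counter takes at most $m_0$ bits. For wall-clock time we use the model of [7], in which the walks have independent Poisson clocks with mean delay $\bar d$.

**Corollary 4.2.** *After the burn-in, the rates for $B$ transmitted bits and for time $Z$ are, respectively,*
$$\mathcal O\Big(\sqrt{\tfrac{FL\sigma^2m_0}{B}}\Big)+\tilde{\mathcal O}\Big(\tfrac{FL\Lambda m_0}{B}\Big),\qquad \mathcal O\Big(\sqrt{\tfrac{FL\sigma^2\bar d}{RZ}}\Big)+\tilde{\mathcal O}\Big(\tfrac{FL\bar d}{Z}\big(\tau+\sqrt{\tau t_{\rm hit}/R}\big)\Big).$$

*Proof.* For bits, take $T=\Theta(B/m_0)$. For time, take $T=\lfloor RZ/(2\bar d)\rfloor$. Fewer than $T$ iterations finish with probability at most $e^{-T/4}$. In that case output $x_0$, for which $\|\nabla f(x_0)\|^2\le2FL$. ∎

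Thus adding walks also reduces the network term in wall-clock time. The corresponding term in [7], $FLH\bar d/Z$, does not decrease with $R$.

## 5 Limits of Learning with Multiple Walks

We adapt the zero-respecting model of [1]. Let $x_0=0$. Every walk and node has a set of known coordinates, initially empty. During a visit, the walk and the node pool their sets. Queries must be supported on the pooled set, and the supports of the answers are added to it. The output may use any coordinate known to anyone.

Memory and message sizes are unrestricted, but the algorithm cannot steer the walks. Both Multi-Walk and Trail-Walk belong to this class.

For $V_0\mid V$ and $p\in(0,1]$, the *group chain* splits the nodes into $V_0$ equal groups. With probability $p$ it moves to a uniform node. Otherwise it moves to a uniform node of its current group.

**Theorem 5.1 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. Use the round-robin schedule, and define $\Gamma$ by any one of these cases:*

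- *(a) $P$ is arbitrary, $V\ge8R$, and $\Gamma=\sqrt{RV}$;*
- *(b) $P$ is a group chain, $V_0\ge CR\log^2(2R)$, and $\Gamma=\sqrt{RV_0}/p$;*
- *(c) $P$ is the Metropolis–Hastings walk on a cycle, $V\ge CR\log(2R)$, and $\Gamma=V^2/(R\log(2R))$;*
- *(d) $P$ is arbitrary, only Node 0 retains information between visits, and $\Gamma=V$.*

*Suppose that $\sigma^2\ge C\epsilon^2\Gamma/R$ and $FL\ge CR^2\tau\epsilon^2$. Then there is an instance satisfying Assumptions 1–4 with $\zeta=0$ on which every zero-respecting algorithm with $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ needs*
$$T\ge c\,\frac{FL}{\epsilon^2}\Big(\frac{\sigma^2}{\epsilon^2}+\frac{\Gamma}{\log(2R)}\Big).\tag{3}$$

*Proof.* See Appendix C. ∎

**Optimality.** Apart from the burn-in, which is absent when $\zeta=0$, Theorem 4.1 needs $\frac{FL}{\epsilon^2}\big(\mathcal O(\sigma^2/\epsilon^2)+\tilde{\mathcal O}(\Lambda)\big)$ iterations. Case (a) matches this up to logarithms whenever $\tau$ is polylogarithmic in $V$.

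The group chain has $\tau=\Theta(1/p)$ and $t_{\rm hit}\le V+V_0/p$. Hence case (b) matches the upper bound whenever $V_0/p\ge V$. In particular, $V_0=V$ gives $\Gamma=\Theta(\tau\sqrt{RV})$.

The network term dominates (3) when $C\Gamma/R\le\sigma^2/\epsilon^2\le\Gamma/\log(2R)$. This range is nonempty once $R$ exceeds an absolute constant.

**Corollary 5.2.** *No zero-respecting algorithm satisfies (1) with an absolute constant, even for $\zeta=0$.*

*Proof.* With $\zeta=0$, (1) would give accuracy $\epsilon^2$ within
$$\mathcal O\Big(\frac{FL}{\epsilon^2}\Big(RH+\frac{\sigma^2}{\epsilon^2}+R\sqrt V\,\frac\sigma\epsilon\Big)\Big)$$
iterations. Use case (c) with $\sigma^2/\epsilon^2=C\Gamma/R$ and $F$ large. On the cycle, $H=\mathcal O(V^{3/2})$ [7, Appendix E]. For fixed $R$ and $V\to\infty$, the inner bracket is $(C+o(1))\Gamma/R$. This contradicts (3) when $R$ is a large enough constant. ∎

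One gap in the proof of (1) is in Lemma B.2 of [7], which treats the excursion in progress at a given iteration as a first return time. That excursion is size-biased. On a cycle, its mean length has order $V^2$ rather than $V$.

## 6 Conclusions

Walks that communicate through their trails attain linear speedup under arbitrary heterogeneity, with a network factor that is optimal in the worst case up to logarithms.

The improvement has costs. Trail-Walk uses memory at every node, evaluates up to two gradients per iteration, and is tuned using the problem parameters. Its analysis does not cover delays that depend on the positions of the walks. Our lower bounds concern zero-respecting algorithms with $\sigma^2/\epsilon^2\gtrsim\Gamma/R$. They do not determine the best dependence on $R$ for cycles and tori.

## Appendix A. Parameter Table

For a sufficiently large absolute constant $C_0$, set
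$$\epsilon^2=C_0\Big(\sqrt{FL\sigma^2/T}+\lambda^4FL\Lambda/T+\tau\zeta^2/T\Big),$$
omitting the last term if $T\ge C_0\lambda^2Rt_{\rm hit}$. If $\epsilon^2\ge FL$, the algorithm outputs $x_0$, which satisfies Theorem 4.1. Otherwise it uses the following parameters.

| Parameter | Role |
|---|---|
| $K=\lceil FL/\epsilon^2\rceil$ | Number of rounds |
| $J=7\lambda$ | Generations per round |
| $m=1600\lambda$ | Parcels averaged by a task |
| $N=R+\lambda$ | Effective size of a generation |
| $q=16\lceil N/V\rceil$, $\ U=qV$ | Cells per bank, at one node and in total |
| $s=\big\lfloor\frac U{16}\min\{1/N,\ \lambda\sqrt{\tau/(Nt_{\rm hit})}\}\big\rfloor$ | Write attempts per task |
| $S=Ns$ | Cell-count threshold |
| $w=\lceil2mU/S\rceil$, $\ \mu=wS/U$ | Probes per pass, and census threshold |
| $\ell=\lceil16s\,t_{\rm hit}/U\rceil$ | Length of a trail |
| $a=\lceil(Nt_{\rm hit}/\tau)^{1/4}\rceil$ | Anchor period |
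| $b=\lceil(10^4a^2\tau+\sigma^2/\epsilon^2)/N\rceil$ | Basic batch length |
| $b'=\lceil512\lambda t_{\rm hit}\rceil$, $\ b''=\lceil\tau\zeta^2/(N\epsilon^2)\rceil$ | Extra refresh lengths |
| $\nu=\lceil(b+b')/(192V)\rceil$ | Samples per node in a stratified round |

Since $U/16\ge\max\{N,V\}$ and $t_{\rm hit}\le4V\tau$, we have $s\ge1$. Also $Rs\le S\le U/16$ and $\mu\ge2m$.

## Appendix B. Proof of Theorem 4.1

Fix the schedule. We first collect facts about the chain and check the iteration budget. We then show that generations advance and that they average their parcels well. Finally we prove descent.

We use the standard bound $\delta(k)\le2^{-\lfloor k/\tau\rfloor}$ [10, Section 4.5], which gives $\sum_{k\ge0}\delta(k)\le2\tau$. A *write pattern* is the set of (node, index) pairs addressed in step 5 when its $\ell$ visits start at a uniform node.

**Lemma B.1 (Markov chain estimates).** *Let $G_n(u,v)=\sum_{k=0}^{n-1}P^k(u,v)$.*

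1. *$|VG_n(u,v)-n|\le t_{\rm hit}$, and $1\le t_{\rm hit}\le4V\tau$.*
2. *If $\sum_v\phi(v)=0$ and $\|\phi(v)\|\le M$ for all $v$, then a stationary path satisfies $\mathbb E\|\frac1n\sum_{j=1}^n\phi(X_j)\|^2\le8\tau M^2/n$.*
3. *A path of length $n\ge512\lambda t_{\rm hit}$ visits every node at least $n/(192V)$ times, except with probability $Ve^{-\lambda}$.*
4. *The union of $32N$ independent write patterns has at least $5S$ elements, except with probability $e^{-\lambda}$.*

*Proof.* (1) Let $\psi(u)=\mathbb E_uT_v$. The mean return time to $v$ is $V$, so $(P\psi-\psi)(u)=V\mathbf 1\{u=v\}-1$. Summing along the chain gives
$$VG_n(u,v)-n=(P^n\psi)(u)-\psi(u).$$
This proves the first bound. Taking $n=1$ and $u=v$ gives $t_{\rm hit}\ge V-1$. Subtracting the identities for $v$ and $u$ and letting $n\to\infty$ gives
$$\mathbb E_uT_v=V\sum_{k\ge0}\big(P^k(v,v)-P^k(u,v)\big)\le4V\tau.\tag{4}$$

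(2) Covariances at lag $k$ are at most $2\delta(k)M^2$ in absolute value. Sum them.

(3) Split the path into blocks of length $n_0=\lceil3t_{\rm hit}\rceil\le4t_{\rm hit}$. Let $Y$ count the visits to $v$ in one block, from any starting node. Part 1 and the Markov property give
$$\mathbb EY\ge\frac{2n_0}{3V},\qquad \mathbb EY^2\le2G_{n_0}(v,v)\,\mathbb EY\le4(\mathbb EY)^2.$$
By the Paley–Zygmund inequality, $Y\ge n_0/(3V)$ with probability at least $1/16$. There are $j\ge\max\{128\lambda,n/(2n_0)\}$ blocks. By the Chernoff bound, at least $j/32$ succeed, except with probability $e^{-\lambda}$. Take a union bound over $v$.

(4) One attempt addresses a given cell at node $v$ with probability $1/U$. Two given attempts both address it with probability at most
$$\frac{2G_\ell(v,v)}{q^2V\ell}\le\frac{2(\ell+t_{\rm hit})}{U^2\ell}.$$
By the Bonferroni inequality, the cell belongs to a pattern with probability at least
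$$\frac sU\Big(1-\frac sU-\frac{s\,t_{\rm hit}}{U\ell}\Big)\ge\frac s{2U}.$$
The union therefore has expected size at least $U(1-e^{-16S/U})\ge10S$. Changing one pattern changes its size by at most $s$. McDiarmid's inequality bounds the failure probability by $\exp(-50S^2/(32Ns^2))\le e^{-\lambda}$. ∎

Apart from its $b_k$ computing visits, a task takes at most $\ell_0=(3w+2)(\lambda\tau+1)+\ell$ iterations.

**Lemma B.2 (Iteration budget).** *If $C_0$ is large enough, then*
$$R\ell_0+33N\Big((KJ+1)\ell_0+\sum_{k<K}b_k\Big)<T.\tag{5}$$
*In particular, $K,N\le T$.*

*Proof.* The floor in the definition of $s$ loses at most a factor of two. Since $N\le2\lambda R$,
$$N\ell_0=\mathcal O\Big(\frac{\lambda^2\tau U}s+\frac{Ns\,t_{\rm hit}}U+N\Big)=\mathcal O\big(\lambda^2N\tau+\lambda\sqrt{N\tau t_{\rm hit}}\big)=\mathcal O(\lambda^3\Lambda).$$
Next, $\sum_kb_k\le2Kb+Kb'/a^2+\min\{b',b''\}$. Here $Nb=\mathcal O(\lambda\Lambda+\sigma^2/\epsilon^2)$ and $Nb'/a^2=\mathcal O(\lambda^2\Lambda)$. The left side of (5) is therefore
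$$\mathcal O\Big(K\lambda^4\Lambda+\frac{K\sigma^2}{\epsilon^2}+\min\Big\{\lambda^2Rt_{\rm hit},\frac{\tau\zeta^2}{\epsilon^2}\Big\}\Big).$$
Since $K\le2FL/\epsilon^2$, each term is $\mathcal O(T/C_0)$. ∎

### The ideal process

We make two changes for the analysis.

First, we replace the endpoint of every jump by a fresh uniform node. Positions inside a jump are never used, so a sequential coupling fails with probability at most $T2^{-\lambda}$.

Second, we supply any missing samples in a stratified round for free. By Lemma B.1(3), this changes the run with probability at most $TVe^{-\lambda}$.

In the resulting *ideal process*, probes, computing paths and write patterns are independent. We draw the patterns in advance. The $i$th task of generation $n$ to start writing uses pattern $\mathcal W_{n,i}$. We order probes and writes so that they occur one at a time.

Let $A_n$ be the growing set of cells that have ever held label $n$. Call generation $n$ *ripe* once $|A_n|\ge S$, and *full* once $|A_n|\ge4S$. Generation 0 is full from the start. Labels only increase, so cells of $A_n$ always have label at least $n$.

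Call a run *good* if the following hold for every completed pass and every $n\le T$.

- **(G1)** Fewer than $2\mu$ probes of the pass see label $n$ before generation $n$ is ripe.
- **(G2)** If $n$ is ripe when the pass starts, at least $m$ probes see a label $\ge n$ in bank $n\bmod4$.
- **(G3)** If $n$ is full when the pass starts, at least $2\mu$ probes do so.
- **(G4)** For $n\ge1$, the patterns $\mathcal W_{n,1},\dots,\mathcal W_{n,32N}$ cover at least $5S$ cells.

For a collect pass, we impose these conditions only on the bank from which it collects.

The conditional success probability of a probe is at most $S/U$ in (G1), at least $S/U$ in (G2), and at least $4S/U$ in (G3). Binomial comparison and the Chernoff bound give failure probability at most $e^{-m/4}$ for each condition. Together with Lemma B.1(4), this gives
$$\Pr(\text{the coupling fails or the run is not good})\le T2^{-\lambda}+T(V+1)e^{-\lambda}+3T(T+1)e^{-m/4}\le T^{-3}.\tag{6}$$

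**Lemma B.3 (Progress of generations).** *In a good run, the following hold for $n\ge1$.*

1. *A task can choose generation $n$ only after $n-1$ is ripe. Hence generations become ripe in order.*
2. *$|A_n|\le5S$ at all times.*
3. *During the collect pass of a valid task of generation $n$, every cell of $A_{n-1}$ has label $n-1$.*
4. *At most $33N$ tasks choose generation $n$.*
5. *Some task of generation $KJ+1$ becomes valid by iteration $T$.*

*Proof.* (1) If the census saw label $n-1$ at least $2\mu$ times, apply (G1). Otherwise it saw label $n$, which an earlier task of generation $n$ wrote. Use induction on time.

(2) By (G3), a task that starts after $n$ is full chooses a generation above $n$. When $n$ becomes full, at most $R$ tasks are in progress. They add at most $Rs\le S$ cells.

(3) By (G2), generation $n+2$ was not ripe when validation began. By part 1, no label $\ge n+3$ had been written. Only such labels can overwrite $n-1$.

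(4) Let $t^*$ be the first moment when $n$ is full or $n+1$ is ripe. If neither occurs, let it be the end of the run. By (G2) and (G3), tasks that start later choose a generation above $n$. At most $R$ tasks are in progress at $t^*$.

Before $t^*$, no label $\ge n+2$ exists. A task of generation $n$ that ends before $t^*$ therefore finds $m$ parcels, by part 1 and (G2), and passes validation. Its whole pattern then lies in $A_n$.

Suppose that $32N$ such tasks end before $t^*$. Then the first $32N$ write phases of generation $n$ have begun, and all but at most $R$ have finished. By (G4), $|A_n|\ge5S-Rs\ge4S$ before $t^*$, a contradiction. The total is thus at most $32N+R\le33N$.

(5) Otherwise, part 1 shows that all chosen generations are at most $KJ+1$. Every iteration belongs to one of the tasks counted in part 4, or to one of at most $R$ unfinished censuses. This contradicts (5). ∎

### Averaging

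Call the tasks whose parcels are collected in step 2 the *parents* of the collecting task.

Generate each collect probe in two stages. First draw the label that it sees in the relevant bank. Then, with fresh randomness, draw a uniform cell having that label.

Let the *skeleton* consist of these first stages, all census and validation probes, and all randomness of the write phases. The skeleton determines the timing, the labels, the valid tasks, the writer of every cell, and whether the run is good. The second stages and the computing randomness affect none of these.

**From now on we condition on a good skeleton.** Parent choices are then mutually independent, and independent of the computing randomness. We define the output of every valid task, even if the run ends before it is written.

By Lemma B.3(1)–(3), each parent of a valid task of generation $n\ge2$ is the writer of a uniform cell in some set. This set contains the first $S$ cells of $A_{n-1}$ and has at most $5S$ cells. Two properties follow.

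- **(P1)** Each possible parent has probability at most $s/S=1/N$.
- **(P2)** All parent laws in generation $n$ dominate $\frac15\pi_{n-1}$, where $\pi_{n-1}$ is the law of the writer of a uniform cell among those first $S$.

Give parcels the Euclidean norm $\|z\|^2=\|x\|^2+\|y\|^2+\|h\|^2/L^2$.

**Lemma B.4 (Contraction and weights).**

1. *Given that the outputs of generation $n\ge1$ have diameter $D$, the inputs of the valid tasks of generation $n+1$ have expected squared diameter at most $0.9D^2$.*
2. *The input of a fixed valid task of generation $(k+1)J+1$ is a convex combination of the outputs of round $k$. Its weights $\omega_i$ depend only on the intervening parent choices, and $\mathbb E\sum_i\omega_i^2\le3/N$.*

*Proof.* (1) Condition on the outputs. By (P2), the means of any two inputs differ by at most $4D/5$.

An input averages $m$ independent points from a set of diameter $D$. Its expected distance from its mean is at most $D/\sqrt m\le D/40$. By McDiarmid's inequality, this distance exceeds $D/20$ with probability at most $e^{-m/800}=e^{-2\lambda}$.

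The new diameter is therefore at most $0.9D$, except with probability $Te^{-2\lambda}\le0.09$. It never exceeds $D$. Its expected square is at most $(0.81+0.09)D^2$.

(2) Trace two lines of ancestry from the task. At each step, each line independently selects one of the $m$ parent choices uniformly. Let $\gamma_j$ be the probability that the lines coincide after $j$ steps. Then $\mathbb E\sum_i\omega_i^2=\gamma_J$.

At the next step, the lines use the same parent choice with probability $\gamma_j/m$. Otherwise they use independent choices, which agree with probability at most $1/N$ by (P1). Thus $\gamma_{j+1}\le\gamma_j/m+1/N$, and $\gamma_J\le m^{-J}+2/N\le3/N$. ∎

### Descent

Let $z_{k,i}=(x_{k,i},y_{k,i},h_{k,i})$ be the inputs of the valid tasks of generation $kJ+1$. Let $z_k=(x_k,y_k,h_k)$ be the first of them, and let $D_k$ be their diameter. Thus $D_0=0$.

Let $\mathcal F_k$ be generated by the parent choices through generation $kJ+1$ and the computing randomness of rounds before $k$. Given $\mathcal F_k$, the estimates $g_{k,i}$ are independent. Their means are
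$$\bar g_{k,i}=\nabla f(x_{k,i})+\chi_k\big(h_{k,i}-\nabla f(y_{k,i})\big),\tag{7}$$
where $\chi_k=0$ in refresh rounds and $\chi_k=1$ otherwise.

Put $\rho_k=\max_i\|x_{k,i}-y_{k,i}\|$. The conditional variances are at most
$$Q_k=\begin{cases}192N\epsilon^2&\text{in a refresh round},\\(32\tau L^2\rho_k^2+2\sigma^2)/b_k&\text{otherwise}.\end{cases}$$
The second case follows from Lemma B.1(2) with $M=2L\rho_k$. A stratified refresh has variance at most $\sigma^2/(V\nu)\le192\sigma^2/b\le192N\epsilon^2$. The other kind has variance at most $(8\tau\zeta^2+\sigma^2)/(b+b'')\le9N\epsilon^2$.

Let $I_k$ consist of $k$ and the multiples of $a$ in $[a^2\lfloor k/a^2\rfloor,k)$. These are the rounds whose noise enters the estimate of round $k$. Define
$$\mathsf D=\sum_{k<K}D_k,\qquad \mathsf X=\sum_{k<K}\mathbb E\|x_{k+1}-x_k\|^2,\qquad \mathsf W=\frac1N\sum_{k<K}\sum_{j\in I_k}\mathbb EQ_j.$$
All second moments are finite, by induction on $k$.

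**Lemma B.5 (Bounding disagreement).** $L^2K\,\mathbb E\mathsf D^2\le\mathsf W$.

*Proof.* By (7), the means $\bar g_{k,i}$ have diameter at most $3LD_k$. The outputs of round $k$ therefore have diameter at most
$$5D_k+\frac{\sqrt5}L\max_i\|g_{k,i}-\bar g_{k,i}\|.$$
There are at most $33N$ outputs. Apply Lemma B.4(1) $J$ times, and put $\theta=0.9^J\le2^{-\lambda}\le(2T)^{-10}$. This gives
$$\mathbb ED_{k+1}^2\le\theta\big(50\,\mathbb ED_k^2+330N\,\mathbb EQ_k/L^2\big).$$
Sum over $k$, using $50\theta\le1/2$ and $\sum_k\mathbb EQ_k\le N\mathsf W$. We obtain $L^2\sum_{k<K}\mathbb ED_k^2\le660\theta N^2\mathsf W$. Since $K,N\le T$,
$$L^2K\,\mathbb E\mathsf D^2\le660\theta K^2N^2\mathsf W\le\mathsf W.\qquad∎$$

Define $e_k$ by $x_{k+1}=x_k-(\nabla f(x_k)+e_k)/(2L)$.

**Lemma B.6 (Bounding the gradient error).** $\sum_{k<K}\mathbb E\|e_k\|^2\le L^2\mathsf X+12000K\epsilon^2$.

*Proof.* Let $\omega_{k,i}$ be the weights of $z_{k+1}$ from Lemma B.4(2), and put
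$$M_k=\sum_i\omega_{k,i}(g_{k,i}-\bar g_{k,i}).$$
The weights are independent of $\mathcal F_k$ and the computing randomness of round $k$. Thus $(M_k)$ is a martingale difference sequence with $\mathbb E\|M_k\|^2\le3\,\mathbb EQ_k/N$.

Write $\alpha_k=h_k-\nabla f(y_k)$, and let $[r]$ denote any vector of norm at most $r$. By (7),
$$\sum_i\omega_{k,i}g_{k,i}=\nabla f(x_k)+\chi_k\alpha_k+M_k+[3LD_k].$$
The updates in step 4 then give
$$e_k=\chi_k\alpha_k+M_k+[5LD_k],\qquad 
\alpha_{k+1}=\begin{cases}\chi_k\alpha_k+M_k+[4LD_k],&a\mid k,\\ \alpha_k+[2LD_k],&a\nmid k.\end{cases}$$
Unrolling to the last refresh yields $e_k=\sum_{j\in I_k}M_j+[5L\mathsf D]$. Orthogonality and Lemma B.5 imply
$$\sum_{k<K}\mathbb E\|e_k\|^2\le6\mathsf W+50L^2K\,\mathbb E\mathsf D^2\le56\mathsf W.\tag{8}$$

It remains to bound $\mathsf W$. For $k\ge1$, let $k'$ be the largest multiple of $a$ smaller than $k$. The updates of $y$ give $\|y_k-x_{k'}\|\le\sum_{j=k'}^{k-1}D_j$. Hence $\rho_k\le\|x_k-x_{k'}\|+2\mathsf D$, and
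$$\rho_k^2\le2a\sum_{j=k'}^{k-1}\|x_{j+1}-x_j\|^2+8\mathsf D^2.$$
We count the three kinds of round separately.

- Each ordinary round occurs in one set $I_k$ and has batch length $b$. Over these rounds, $\sum\mathbb E\rho_j^2\le2a^2\mathsf X+8K\,\mathbb E\mathsf D^2$.
- There are at most $K/a$ anchor rounds. Each occurs in at most $a^2$ sets and has batch length $ab$. Over these rounds, $\sum\mathbb E\rho_j^2\le2a\mathsf X+8(K/a)\,\mathbb E\mathsf D^2$.
- Every $I_k$ contains exactly one refresh round.

Combining these counts with the choice of $b$ and Lemma B.5,
$$\mathsf W\le\frac{128a^2\tau L^2\mathsf X+512\tau L^2K\,\mathbb E\mathsf D^2+4K\sigma^2}{Nb}+192K\epsilon^2
\le0.0128L^2\mathsf X+0.0512\mathsf W+196K\epsilon^2.$$
Rearrange and substitute into (8). ∎

We can now prove Theorem 4.1. Smoothness and the definition of $e_k$ give
$$f(x_{k+1})\le f(x_k)-\frac1{4L}\|\nabla f(x_k)\|^2-\frac L2\|x_{k+1}-x_k\|^2+\frac1{4L}\|e_k\|^2.$$
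Summing and applying Lemma B.6,
$$\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2+L^2\mathsf X\le4FL+12000K\epsilon^2.\tag{9}$$

Since $\mathbb E\|x_k-x_0\|^2\le K\mathsf X$, the output rule replaces $x_k$ by $x_0$ with probability at most $L\mathsf X/(KF)$. As $\|\nabla f(x_0)\|^2\le2FL$, this adds at most $2L^2\mathsf X/K$ to the error. By (9), the error conditional on any good skeleton is at most $8FL/K+24000\epsilon^2$.

Finally, remove the conditioning. In every run, the output rule ensures
$$\|\nabla f(\hat x)\|^2\le4FL+2K^2FL\le6K^2FL.$$
By (6) and $K\le T$, the exceptional runs contribute at most $6FL/K$. Since $FL/K\le\epsilon^2$, we conclude that $\mathbb E\|\nabla f(\hat x)\|^2=\mathcal O(\epsilon^2)$. ∎

## Appendix C. Proof of Theorem 5.1

Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. We use one known construction.

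**Lemma C.1 ([1, Lemmas 2 and 8]).** *There is an absolute constant $\varsigma$ such that, for all $K\ge1$ and $\rho\in(0,1]$, there are a function $\Phi:\mathbb R^K\to\mathbb R$ and a random function $\Phi(\cdot,\xi)$ with these properties:*

- *$\Phi(0)-\inf\Phi\le12K$, and $\nabla\Phi$ is $152$-Lipschitz;*
- *$\|\nabla\Phi(x)\|>1$ whenever $\operatorname{prog}(x)<K$;*
- *$\nabla\Phi(x,\xi)$ is unbiased for $\nabla\Phi(x)$, with variance at most $\varsigma^2/\rho$;*
- *for an event $E$ of probability at most $\rho$, almost surely $\operatorname{prog}(\nabla\Phi(x,\xi))\le\operatorname{prog}(x)+\mathbf 1\{\xi\in E\}$ for all $x$.*

Take $R$ independent stationary paths of $n$ visits each. Join two paths if they share a node that retains information. Let $\kappa(n)$ be the expected size of the largest component of this graph.

**Lemma C.2 (Progress in a window).** *If $\sigma^2\ge4\varsigma^2n\epsilon^2$ and $FL\ge CR^2\tau\epsilon^2$, there is an instance with $\zeta=0$ on which accuracy $\epsilon^2$ requires*
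$$T=\Omega\bigg(\frac{FL}{\epsilon^2}\max\Big\{\frac{\sigma^2}{\epsilon^2},\frac{Rn}{\kappa(n)+\log R}\Big\}\bigg).$$

*Proof.* Set
$$K=\Big\lfloor\frac{FL}{7296\epsilon^2}\Big\rfloor,\qquad \rho=\frac{4\varsigma^2\epsilon^2}{\sigma^2}\le\frac1n,\qquad \beta=\frac{304\epsilon}L.$$
Give every node the sample loss $\frac{L\beta^2}{152}\Phi(x/\beta,\xi)$. The assumptions hold, and $\|\nabla f(x)\|>2\epsilon$ whenever $\operatorname{prog}(x)<K$.

Let $\Pi$ be the largest coordinate known to anyone after $T$ iterations. Accuracy $\epsilon^2$ forces $\mathbb E\Pi\ge3K/4$.

Assign two samples to each iteration in advance, and call a sample a *success* if it lies in $E$. Every increase of the largest known coordinate uses a success. Hence $\mathbb E\Pi\le2T\rho$, which gives the first bound.

For the second bound, split time into windows of $Rn$ iterations. During a window, different components of its intersection graph exchange no information. The largest known coordinate therefore grows by at most $\max_{\mathcal C}Y_{\mathcal C}$, where $Y_{\mathcal C}$ counts the successes of component $\mathcal C$.

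Given the paths,
$$\mathbb Ee^{Y_{\mathcal C}}\le\exp\big(2(e-1)n\rho|\mathcal C|\big)\le e^{4|\mathcal C|}.$$
By Jensen's inequality, the conditional expected growth is at most $\log R+4\max_{\mathcal C}|\mathcal C|$.

In window $j\ge0$, the joint law of the paths is within total variation distance $R\delta(jn)$ of the stationary law. Its largest component thus has expected size at most $\kappa(n)+R^2\delta(jn)$. Summing over windows and using $\kappa(n)\le R$,
$$\frac{3K}4\le\mathbb E\Pi\le\frac T{Rn}\big(4\kappa(n)+\log R\big)+13R^2\tau.$$
For large $C$, the last term is at most $K/4$. ∎

**Lemma C.3 (Small components).** *Suppose that there are independent, identically distributed random node sets $B_1,\dots,B_R$ with two properties:*

- *path $i$ lies in $B_i$, except with probability $R^{-2}$;*
- *every possible value $B$ of these sets satisfies $\Pr(B_i\cap B\ne\emptyset)\le1/(8R)$.*

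*Then $\kappa(n)=\mathcal O(\log(2R))$.*

*Proof.* Consider the intersection graph of the sets. Removing leaves one at a time shows that a given tree on $k$ indices is present with probability at most $(8R)^{-(k-1)}$. By Cayley's formula, a component of size at least $k$ exists with probability at most
$$\binom Rk k^{k-2}(8R)^{-(k-1)}\le8R\,2^{-k}.$$
The largest component therefore has expected size at most $\log_2(8R)+2$. Paths that leave their sets add at most $R\cdot R\cdot R^{-2}=1$. ∎

By Lemma C.2, it now suffices to find $n=\Theta(\Gamma/R)$ with $\kappa(n)=\mathcal O(\log(2R))$ in each case.

**(a)** Take $n=\lfloor\sqrt{V/(8R)}\rfloor$, and let $B_i$ be the set visited by path $i$. A stationary path meets a fixed set of at most $n$ nodes with probability at most $n^2/V\le1/(8R)$. Lemma C.3 applies.

**(b)** Take $u=\lfloor\sqrt{V_0/(8R)}\rfloor$ and $n=\lceil u/(6p)\rceil$. Let $B_i$ be the union of the starting group and the groups reached by the first $u-1$ global moves, continuing the path if necessary. These $u$ groups are independent and uniform. The intersection probability is thus at most $u^2/V_0\le1/(8R)$.

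The path leaves $B_i$ with probability at most
$$\Pr\big(\mathrm{Bin}(n-1,p)\ge u\big)\le(e/6)^u\le R^{-2}.$$
Lemma C.3 applies.

**(c)** Take $u=\lfloor V/(40R)\rfloor$ and $n=\lceil u^2/(4\log(2R))\rceil$. Let $B_i$ be the arc of radius $u$ around the starting node. It meets a fixed such arc with probability at most $(4u+1)/V\le1/(8R)$. By the maximal Azuma inequality, the path leaves its arc with probability at most $2(2R)^{-2}$. Lemma C.3 applies.

**(d)** Take $n=\lceil V/R\rceil$. Only paths that visit Node 0 are joined, so $\kappa(n)\le1+Rn/V\le3$.

This proves Theorem 5.1. ∎

Finally, we check the parameters of the group chain used in Section 5. After $k\ge1$ steps, its law is uniform on the starting group with weight $(1-p)^k$, and uniform on all nodes with the remaining weight. Hence $\delta(k)=(1-p)^k(1-1/V_0)$ and $\tau=\Theta(1/p)$. Equation (4) gives
$$t_{\rm hit}\le V+V_0\sum_{k\ge1}(1-p)^k\le V+V_0/p.$$
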